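\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{myprob}{Problem}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{myassump}{Assumption}[section]
\newtheorem{myremark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}

\title{\bf A Short Proof of the Decentralized $\varepsilon$-Stackelberg-Nash Property in a Linear-Quadratic Partially Observed Mean Field Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper revisits the linear-quadratic partially observed mean field Stackelberg game of Si, Zheng and Shi, with one leader and $N$ followers. Their main theorem says that, under convexity conditions and solvability of the associated Riccati equations, certain feedback strategies form an $\varepsilon$-Stackelberg-Nash equilibrium with respect to decentralized deviations. We give a short proof, after correcting some misprints in the leader's coefficients. It rests on one exact identity: the finite-population state is the limiting state plus the average of $N$ independent processes, one for each follower. No backward stochastic equation and no mean field convergence estimate is used. The proof also improves the error $O(N^{-1/2})$. Given the followers' prescribed response, the leader's strategy is exactly optimal for every $N$. For each announced control of the leader and all large $N$, a follower gains at most $O(N^{-2})$ by a decentralized deviation. A production planning example shows that this order is attained.

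\section{Introduction}

Mean field games, introduced by Huang et al.\ \cite{HMC} and Lasry and Lions \cite{LL}, produce strategies for a large population from a limiting problem in which the state average is frozen. One must then verify that these strategies are almost an equilibrium of the finite game. In {\it linear-quadratic} (LQ) models the usual verification has three steps. One estimates the distance between the finite and limiting states, repeats the estimate under a deviation of bounded size, and compares the costs by the Cauchy--Schwarz inequality. This gives an error $O(N^{-1/2})$; see Bensoussan et al.\ \cite{BSYY} and, for recent versions, Fontana et al.\ \cite{FMP} and Zhang et al.\ \cite{ZZY}. Huang and Yang \cite{HY} obtained $O(N^{-1})$ against centralized deviations by rescaling large Riccati systems.

Under partial observation, a control also affects the information on which it is based. For one agent this is handled by the separation principle of Wonham \cite{Wonham}; see also Sun and Xiong \cite{SX}. Wang et al.\ \cite{WWX} developed a backward separation method, which first derives a stochastic Hamiltonian system and then filters it. Partially observed LQ mean field games were treated by Bensoussan et al.\ \cite{BFH} and Li et al.\ \cite{LLW}, among others.

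LQ Stackelberg games were studied by Yong \cite{Yong02}, and large-population versions by Nourian et al.\ \cite{NCMH} and Moon and Ba\c{s}ar \cite{MB}. Si, Zheng and Shi \cite{SZS} let both the leader and the followers be partially observed. Their main result, \cite[Theorem 4.1]{SZS}, is the $\varepsilon$-Stackelberg-Nash property of explicit feedback strategies. Its proof applies backward separation twice and then carries out the usual verification in six lemmas. The work closest in spirit to our argument is that of Wang et al.\ \cite{WZFL} and Cong et al.\ \cite{CSW}, who use independence between decentralized agents to construct exact equilibria that depend on $N$. In the Stackelberg model of \cite{CSW}, the dynamics are uncoupled and each agent knows its own noise.

In this paper we use the same independence to evaluate the $N$-independent strategies of \cite{SZS}. We keep the setting of that paper: bounded coefficients, its convexity conditions, solvable Riccati equations, and decentralized deviations. Our contributions are the following.
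\begin{itemize}
\item We prove \cite[Theorem 4.1]{SZS} without using any result of \cite{SZS}. One identity (Lemma \ref{lem:super}) replaces the six approximation lemmas and the a priori bounds on deviations.
\item We verify optimality in the limiting game by one completion of squares and two deterministic integrations by parts. The stochastic Hamiltonian systems, their filtering and well-posedness, and the density lemmas for the control sets are not needed. Beyond basic stochastic calculus, we quote only the Kalman--Bucy filter and the solvability of the standard Riccati equation.
\item The conclusion becomes stronger. The leader's error is zero for every $N$. A follower's error is at most $K(1+\|u_0\|^2)N^{-2}$ for $N\geq N_0$, where $u_0$ is the leader's control. Examples show that the order is sharp, and that neither the dependence on $u_0$ nor the threshold $N_0$ can be removed.
\end{itemize}
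The strategies and their equations are due to \cite{SZS}. Some of the leader's coefficients are misprinted there, and Appendix A.3 lists the corrections. The splitting into means and centered parts (see Yong \cite{Yong13}) and the treatment of an LQ cost as a quadratic functional on a Hilbert space (see Mou and Yong \cite{MY}) are standard.

The remaining sections are arranged as follows. Section 2 states the game. Section 3 solves the limiting problems of the followers and the leader. Section 4 proves the main theorem, Section 5 gives the examples, and Section 6 concludes.

\section{Problem formulation}

Fix $T>0$. Let $W_j,\overline W_j$, $0\leq j\leq N$, be independent standard $n$-dimensional Brownian motions, and let $\mathcal F^j$ be the filtration of $(W_j,\overline W_j)$. All filtrations are completed. The index $0$ denotes the leader, and $i\in\{1,\dots,N\}$ a follower. We write $|a|_Q^2:=\langle Qa,a\rangle$, and $u^\circ:=u-\E u$ for the centered part of a process. For a control $u$ and a state process $X$, put
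$$
\|u\|^2:=\E\int_0^T|u|^2dt,\qquad \|(X;u)\|^2:=\sup_{0\leq t\leq T}\E|X(t)|^2+\|u\|^2 .
$$
Constants $K,c>0$ depend only on the data of the model, and never on $N$ or on the controls.

With $\mathbb R^k$-valued controls $u_0$ and $u=(u_1,\dots,u_N)$, and with $x^{(N)}:=\frac1N\sum_{i=1}^Nx_i$, the $\mathbb R^n$-valued states solve
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=\big[A_0x_0+\bar A_0\E x_0+C_0x^{(N)}+B_0u_0+b_0\big]dt+d\beta_0,&x_0(0)&=\xi_0,\\
dx_i&=\big[Ax_i+\bar A\E x_i+Cx^{(N)}+F\E x_0+Bu_i+b\big]dt+d\beta_i,&x_i(0)&=\xi,
\end{aligned}\right.
\end{equation}
where $\xi_0,\xi\in\mathbb R^n$, $d\beta_0:=\sigma_0dW_0+\bar\sigma_0d\overline W_0$ and $d\beta_i:=\sigma dW_i+\bar\sigma d\overline W_i$. The observations start at zero and satisfy
\begin{equation}\label{obs}
\left\{\begin{aligned}
dY_0&=\big[H_0x_0+\bar H_0\E x_0+I_0x^{(N)}+h_0\big]dt+f_0d\overline W_0,\\
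dY_i&=\big[Hx_i+\bar H\E x_i+Ix^{(N)}+h\big]dt+fd\overline W_i.
\end{aligned}\right.
\end{equation}
Let $X_i:=(x_i,x^{(N)},x_0)$, and let $u_{-i}$ collect the controls of the other followers. The costs are
$$
\cJ_i(u_i,u_{-i},u_0):=\sC(X_i;u_i),\qquad \cJ_0(u_0,u):=\sC_0(X_1;u_0),
$$
where the following two functionals do not depend on $N$:
\begin{align*}
\sC(x,z,x_0;v):=\frac12\E\Big\{&\int_0^T\Big(|x-\Gamma_2z-\bar\Gamma_2\E x-\Gamma_3x_0-\bar\Gamma_3\E x_0-\eta_2|_Q^2\\
&\qquad+|v|_R^2+2\langle S(x-\bar\Gamma_2\E x),v\rangle\Big)dt\\
&+|(x-\Gamma_4z-\bar\Gamma_4\E x-\Gamma_5x_0-\bar\Gamma_5\E x_0)(T)-\eta_4|_G^2\Big\},\\
\sC_0(x,z,x_0;v):=\frac12\E\Big\{&\int_0^T\Big(|x_0-\Gamma_0z-\bar\Gamma_0\E x_0-\eta_0|_{Q_0}^2\\
&\qquad+|v|_{R_0}^2+2\langle S_0(x_0-\Gamma_0z-\bar\Gamma_0\E x_0),v\rangle\Big)dt\\
&+|(x_0-\Gamma_1z-\bar\Gamma_1\E x_0)(T)-\eta_1|_{G_0}^2\Big\}.
\end{align*}
Note that $\sC_0$ ignores its first argument.

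\begin{myassump}\label{A1}
(i) All coefficients are deterministic, measurable and bounded, and $R,R_0,f,f_0$ have bounded inverses.

(ii) The weights $Q,Q_0,R,R_0,G,G_0$ are symmetric, with $R,R_0>0$, $G,G_0\geq0$, $Q-S^\top R^{-1}S\geq0$ and $Q_0-S_0^\top R_0^{-1}S_0\geq0$.
\end{myassump}

This is \cite[Assumption 2.1]{SZS}, together with the bounds on the inverses that are used there tacitly. Linear equations such as \eqref{state} are uniquely solvable: one solves first for the expectations and then for the states.

\begin{myprob}\label{prob}
For each control $u_0$ of the leader, find a Nash equilibrium $u^*(\cdot;u_0)$ of the costs $\cJ_1,\dots,\cJ_N$. Then minimize $\cJ_0(u_0,u^*(\cdot;u_0))$ over $u_0$.
\end{myprob}

As in \cite{SZS}, this problem is solved approximately and over decentralized controls, in the sense of Definition \ref{def} below.

We record two elementary properties of the costs. First, Assumption \ref{A1} gives
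\begin{equation}\label{square}
|a|_Q^2+2\langle Sa,w\rangle+|w|_R^2\geq|w+R^{-1}Sa|_R^2 .
\end{equation}
Second, for $U=(X;v)$ we have $\sC(U)=\sC(0)+\ell(U)+\sq(U)$, with $\ell$ a bounded linear form and $\sq$ a bounded quadratic form, and
\begin{equation}\label{orth}
\sC(U+U')=\sC(U)+\sq(U')\quad\text{if $\E U'=0$ and $U'$ is independent of $U$.}
\end{equation}
Indeed, each cross term pairs a linear function of $U'(t)$ with an affine function of $U(t)$, so it has mean zero. Both properties also hold for the leader, whose quadratic form we call $\sq_0$.

\section{Limiting Stackelberg-Nash equilibria}

Replace $x^{(N)}$ in \eqref{state}--\eqref{obs} by a deterministic function $z$, to be chosen below, and call the solutions $\bar x_j,\bar Y_j$. With $\bar X_i:=(\bar x_i,z,\bar x_0)$, the limiting costs are
$$
J_i(u_i,u_0):=\sC(\bar X_i;u_i),\qquad J_0(u_0):=\sC_0(0,z,\bar x_0;u_0).
$$
Until the end of Section 3.1, $j$ is any agent, and all coefficients carry the subscript $0$ when $j=0$. Let
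$$
d\chi_j^v=(A\chi_j^v+Bv)dt+d\beta_j,\qquad\chi_j^v(0)=0 .
$$
Subtracting expectations in the limiting equations gives
\begin{equation}\label{centered}
\bar x_j^\circ=\chi_j^{v},\qquad d\bar Y_j^\circ=H\chi_j^{v}dt+fd\overline W_j,\qquad\text{where }v=u_j^\circ .
\end{equation}
Let $\mathcal G^j\subseteq\mathcal F^j$ be the filtration of $\bar Y_j$ for $u_j=0$. By \eqref{centered}, it does not depend on the deterministic terms of the equations. Let $\cV_j$ be the linear space of $\mathcal G^j$-progressive controls with $\|u_j\|<\infty$. The decentralized control set of \cite{SZS} is
$$
\mathcal U_j^d:=\Big\{u_j\in\cV_j\ \Big|\ \E\sup_{t}|u_j(t)|^2<\infty,\ u_j\text{ is adapted to the observation $\bar Y_j$ it generates}\Big\}.
$$
We shall show that our strategies belong to $\mathcal U_j^d$, and compare them with all of $\cV_j$.

For controls in $\cV_j$, \eqref{orth} and \eqref{centered} split the costs as
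\begin{equation}\label{split}
\begin{aligned}
J_i(u_i,u_0)&=\sC(\E\bar x_i,z,\E\bar x_0;\E u_i)+V_i(u_i^\circ)+\sq(0,0,\bar x_0^\circ;0),\\
J_0(u_0)&=\sC_0(0,z,\E\bar x_0;\E u_0)+V_0(u_0^\circ),
\end{aligned}
\end{equation}
where
$$
V_j(v):=\frac12\E\Big\{\int_0^T\big(|\chi_j^v|_Q^2+2\langle S\chi_j^v,v\rangle+|v|_R^2\big)dt+|\chi_j^v(T)|_G^2\Big\}.
$$
So each agent has a classical regulator problem for the centered part of its control, and a deterministic problem for the mean.

\subsection{Centered parts of the strategies}

We use two textbook results, both valid under Assumption \ref{A1}. The first \cite[Chapter 6]{YZ} is that
\begin{equation}\label{P1}
\dot P_1+P_1A+A^\top P_1-(P_1B+S^\top)R^{-1}(B^\top P_1+S)+Q=0,\qquad P_1(T)=G,
\end{equation}
has a unique solution on $[0,T]$, which is symmetric. Put $\Theta:=R^{-1}(B^\top P_1+S)$. For the leader we write $P_0,\Theta_0$.

The second is the Kalman--Bucy theorem \cite[Chapter 10]{LS}. If $e_j(t):=\chi_j^0(t)-\E[\chi_j^0(t)|\mathcal G_t^j]$, then $\widetilde W_j:=\overline W_j+\int_0^\cdot f^{-1}He_j\,ds$ is a $\mathcal G^j$-Brownian motion and
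\begin{equation}\label{KB}
d(\chi_j^0-e_j)=A(\chi_j^0-e_j)dt+\Xi\,d\widetilde W_j,\qquad \Xi:=\bar\sigma+\Pi H^\top(f^\top)^{-1}.
\end{equation}
Here $\Pi$ is the covariance of $e_j$, and it solves $\dot\Pi=A\Pi+\Pi A^\top+\sigma\sigma^\top+\bar\sigma\bar\sigma^\top-\Xi\Xi^\top$, $\Pi(0)=0$.

Define the centered processes
\begin{equation}\label{vstar}
d\hat\chi_j=(A-B\Theta)\hat\chi_jdt+\Xi\,d\widetilde W_j,\quad\hat\chi_j(0)=0,\qquad v_j^*:=-\Theta\hat\chi_j .
\end{equation}
They do not depend on $z$ or on any control. The next lemma is the classical separation principle.

\begin{mylem}\label{lem:sep}
Under Assumption \ref{A1}, $v_j^*$ minimizes $V_j$ over $\cV_j$. For every bounded deterministic $\mu$, the control $\mu+v_j^*$ lies in $\mathcal U_j^d$, and its state satisfies $\E[\bar x_j(t)|\mathcal G_t^j]=\E\bar x_j(t)+\hat\chi_j(t)$.
\end{mylem}

\begin{proof}
Drop the index $j$. For $v\in\cV$, the process $\hat\chi^v:=\chi^v-e=(\chi^v-\chi^0)+(\chi^0-e)$ is $\mathcal G$-adapted, so it is the filter of $\chi^v$. By \eqref{KB}, $d\hat\chi^v=(A\hat\chi^v+Bv)dt+\Xi\,d\widetilde W$, and hence $\hat\chi^{v^*}=\hat\chi$. It\^o's formula for $|\chi^v|_{P_1}^2$ and the relation $\E[e(t)|\mathcal G_t]=0$ give
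\begin{align*}
2V(v)-\int_0^T\operatorname{tr}\big[P_1(\sigma\sigma^\top+\bar\sigma\bar\sigma^\top)\big]dt&=\E\int_0^T|v+\Theta\chi^v|_R^2dt\\
&=\E\int_0^T|v+\Theta\hat\chi^v|_R^2dt+\E\int_0^T|\Theta e|_R^2dt.
\end{align*}
The last term does not depend on $v$, and the one before it vanishes at $v^*$.

Under the control $\mu+v^*$, \eqref{centered} gives $d\widetilde W=f^{-1}(d\bar Y^\circ-H\hat\chi\,dt)$. Thus \eqref{vstar} is a linear equation driven by $\bar Y^\circ$, and $\hat\chi$ is adapted to $\bar Y$. Finally, $\E\sup_t|\hat\chi|^2<\infty$ by \eqref{vstar}.
\end{proof}

\subsection{Feedback decentralized strategies of the followers}

Let $I_n$ be the identity matrix, and set
\begin{gather*}
\Lambda:=I_n-\bar\Gamma_2,\qquad\Lambda_T:=I_n-\bar\Gamma_4,\qquad\hat A:=A+\bar A-BR^{-1}S\Lambda,\\
D:=(-\Gamma_3-\bar\Gamma_3,\ \Lambda-\Gamma_2),\qquad D_T:=(-\Gamma_5-\bar\Gamma_5,\ \Lambda_T-\Gamma_4),\\
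\mathbf A:=\begin{pmatrix}A_0+\bar A_0&C_0\\F&\hat A+C\end{pmatrix},\quad
\mathbf M:=\begin{pmatrix}0\\BR^{-1}B^\top\end{pmatrix},\quad
\mathbf B:=\begin{pmatrix}B_0\\0\end{pmatrix},\quad
\mathbf b:=\begin{pmatrix}b_0\\b\end{pmatrix}.
\end{gather*}
The two coupled Riccati equations of \cite{SZS} are the block columns of one equation for the $n\times2n$ matrix $P=(P_3,P_2)$:
\begin{equation}\label{P}
\dot P+P\mathbf A+\hat A^\top P-P\mathbf MP+\Lambda^\top QD-\big(0,\ \Lambda^\top S^\top R^{-1}S\Lambda\big)=0,\quad P(T)=\Lambda_T^\top GD_T .
\end{equation}
Suppose that it has a solution on $[0,T]$, and put $\mathbf A_1:=\mathbf A-\mathbf MP$ and $A_\varphi:=\hat A^\top-P\mathbf M$. Given $u_0\in\cV_0$ with mean $\mu_0:=\E u_0$, solve in turn for $\varphi$ and for the column vector $\bfm=(m_0,m)$:
\begin{equation}\label{mean}
\left\{\begin{aligned}
-\dot\varphi&=A_\varphi\varphi+P(\mathbf B\mu_0+\mathbf b)-\Lambda^\top Q\eta_2,&\varphi(T)&=-\Lambda_T^\top G\eta_4,\\
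\dot\bfm&=\mathbf A_1\bfm-\mathbf M\varphi+\mathbf B\mu_0+\mathbf b,&\bfm(0)&=(\xi_0,\xi).
\end{aligned}\right.
\end{equation}
The followers' response is
\begin{equation}\label{ui}
u_i^*(\cdot;u_0):=\mu+v_i^*,\qquad\mu:=-R^{-1}(B^\top p+S\Lambda m),\qquad p:=P\bfm+\varphi .
\end{equation}
In terms of $\mu$, the equation for $\bfm$ reads
\begin{equation}\label{m}
\dot m_0=(A_0+\bar A_0)m_0+C_0m+B_0\mu_0+b_0,\qquad\dot m=(A+\bar A+C)m+Fm_0+B\mu+b .
\end{equation}
From now on we take $z:=m$. By \eqref{m}, $\E\bar x_0=m_0$, and $\E\bar x_i=m$ under $u_i^*$. With the filter $\hat x_i=m+\hat\chi_i$ of Lemma \ref{lem:sep}, \eqref{ui} is the feedback of \cite{SZS}:
$$
u_i^*=-R^{-1}\big[(B^\top P_1+S)\hat x_i+\big(B^\top(P_2-P_1)-S\bar\Gamma_2\big)m+B^\top P_3m_0+B^\top\varphi\big].
$$

\begin{mythm}\label{thm:follower}
Suppose that Assumption \ref{A1} holds and \eqref{P} is solvable on $[0,T]$. There is $c>0$ such that, for every $u_0\in\cV_0$, the control $u_i^*=u_i^*(\cdot;u_0)$ satisfies
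$$
J_i(u_i^*+w,u_0)-J_i(u_i^*,u_0)\geq c\|w\|^2\qquad\text{for all }w\in\cV_i .
$$
\end{mythm}

The proof is given in Appendix A.1.

\subsection{Feedback decentralized strategy of the leader}

By \eqref{split}, the leader's mean $\mu_0$ should minimize $\sC_0(0,m,m_0;\mu_0)$ subject to \eqref{mean}. Put $L:=(I_n-\bar\Gamma_0,\,-\Gamma_0)$ and $L_T:=(I_n-\bar\Gamma_1,\,-\Gamma_1)$. We couple \eqref{mean} with its deterministic adjoint system
\begin{equation}\label{adj}
\left\{\begin{aligned}
-\dot\bfy&=\mathbf A_1^\top\bfy+L^\top\big[Q_0(L\bfm-\eta_0)+S_0^\top\mu_0\big],&\bfy(T)&=L_T^\top G_0\big(L_T\bfm(T)-\eta_1\big),\\
\dot\gamma&=A_\varphi^\top\gamma+\mathbf M^\top\bfy,&\gamma(0)&=0,\\
\mu_0&=-R_0^{-1}\big[S_0L\bfm+\mathbf B^\top(\bfy-P^\top\gamma)\big].
\end{aligned}\right.
\end{equation}
Following \cite{Yong02,SZS}, stack $\mathbb X:=(\bfm,\gamma)$ and $\Phi:=(\bfy,\varphi)$. Substituting the last line of \eqref{adj} into the four differential equations defines bounded coefficients $\cH_{rs},g_r$ such that
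\begin{equation}\label{BVP}
\left\{\begin{aligned}
\dot{\mathbb X}&=\cH_{11}\mathbb X+\cH_{12}\Phi+g_1,&\mathbb X(0)&=(\xi_0,\xi,0),\\
-\dot\Phi&=\cH_{21}\mathbb X+\cH_{22}\Phi+g_2,&\Phi(T)&=\mathbb G\mathbb X(T)+g_3,
\end{aligned}\right.
\end{equation}
where $\mathbb G:=\operatorname{diag}(L_T^\top G_0L_T,0)$. The leader's Riccati equation is
\begin{equation}\label{Sigma}
\dot\Sigma_2+\Sigma_2\cH_{11}+\cH_{22}\Sigma_2+\Sigma_2\cH_{12}\Sigma_2+\cH_{21}=0,\qquad\Sigma_2(T)=\mathbb G .
\end{equation}
Suppose that it has a solution on $[0,T]$, and let
$$
\dot\psi+(\cH_{22}+\Sigma_2\cH_{12})\psi+\Sigma_2g_1+g_2=0,\qquad\psi(T)=g_3 .
$$
Solve the first line of \eqref{BVP} with $\Phi:=\Sigma_2\mathbb X+\psi$. The second line then holds by the product rule. Let $\mu_0^*$ be the resulting bounded function $\mu_0$ in \eqref{adj}, and set
\begin{equation}\label{u0}
u_0^*:=\mu_0^*+v_0^* .
\end{equation}
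Appendix A.3 rewrites this strategy in the block notation of \cite{SZS}.

\begin{mythm}\label{thm:leader}
Suppose that Assumption \ref{A1} holds and \eqref{P}, \eqref{Sigma} are solvable on $[0,T]$. Then $u_0^*$ minimizes $J_0$ over $\cV_0$, where $z=m$ depends on $u_0$ through \eqref{mean}.
\end{mythm}

The proof is given in Appendix A.2.

\section{$\varepsilon$-Stackelberg-Nash equilibria analysis}

We now use the processes \eqref{ui} and \eqref{u0} as controls in the finite game \eqref{state}. As in \cite{SZS}, when one follower deviates, the other agents keep their control processes.

\begin{mydef}[{\cite[Definition 4.1]{SZS}}]\label{def}
The strategies $u_0^*$ and $u^*(\cdot;u_0)$ form an $\varepsilon$-Stackelberg-Nash equilibrium of Problem \ref{prob} if the following hold with errors $\varepsilon=\varepsilon(N)\to0$.

(i) Given $u_0\in\mathcal U_0^d$, and with $u^*=u^*(\cdot;u_0)$, for all $i$ and $u_i\in\mathcal U_i^d$,
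$$
\cJ_i(u_i^*,u_{-i}^*,u_0)\leq\cJ_i(u_i,u_{-i}^*,u_0)+\varepsilon .
$$

(ii) For all $u_0\in\mathcal U_0^d$,
$$
\cJ_0(u_0^*,u^*(\cdot;u_0^*))\leq\cJ_0(u_0,u^*(\cdot;u_0))+\varepsilon .
$$
\end{mydef}

Part (i) is an asymptotic statement for the given $u_0$. Section 5 shows that it cannot hold uniformly in $u_0$, and that it may fail for every finite $\varepsilon$ when $N$ is small.

\begin{mythm}\label{thm:main}
Suppose that Assumption \ref{A1} holds and \eqref{P}, \eqref{Sigma} are solvable on $[0,T]$. Then the strategies \eqref{ui}, \eqref{u0} belong to $\mathcal U_i^d$, $\mathcal U_0^d$ and form an $\varepsilon$-Stackelberg-Nash equilibrium. More precisely, there are constants $K,N_0$ such that, even with each $\mathcal U_j^d$ enlarged to $\cV_j$,
\begin{itemize}
\item part (i) holds for $N\geq N_0$ with $\varepsilon=K(1+\|u_0\|^2)N^{-2}$;
\item part (ii) holds for every $N\geq1$ with $\varepsilon=0$.
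\end{itemize}
\end{mythm}

\begin{myremark}
In \cite{SZS}, solvability of \eqref{Sigma} is also assumed, and a nonsingularity condition is imposed in order to solve \eqref{P}. We need only the solution $P$, without which the strategies are undefined.
\end{myremark}

The proof uses one lemma, which isolates the effect of each follower on the population. For $1\leq j\leq N$, let $Z_j$ solve the following equation, in which $N$ does not appear, with $Z_j(0)=0$:
\begin{equation}\label{Z}
dZ_j=\left[\begin{pmatrix}A&C&0\\0&A+C&0\\0&C_0&A_0\end{pmatrix}Z_j+\begin{pmatrix}\bar A&0&F\\0&\bar A&F\\0&0&\bar A_0\end{pmatrix}\E Z_j\right]dt+\begin{pmatrix}0\\B(u_j-\mu)dt+d\beta_j\\0\end{pmatrix}.
\end{equation}
Write $Z_j^*$ for the solution when $u_j=u_j^*(\cdot;u_0)$.

\begin{mylem}\label{lem:super}
Suppose that Assumption \ref{A1} holds and \eqref{P} is solvable on $[0,T]$. For any controls $u_j\in\cV_j$, $0\leq j\leq N$,
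\begin{equation}\label{super}
X_i=\bar X_i+\frac1N\sum_{j=1}^NZ_j,\qquad i=1,\dots,N .
\end{equation}
Each $Z_j$ is $\mathcal F^j$-adapted. Each $Z_j^*$ is centered and does not depend on the choice of $u_0$.
\end{mylem}

\begin{proof}
We have $X_i-\bar X_i=(x_i-\bar x_i,\ x^{(N)}-m,\ x_0-\bar x_0)$. For the first and third components, subtract the limiting equations from \eqref{state}; the controls and noises cancel. For the second, average the followers' equations and subtract \eqref{m}, using $m_0=\E\bar x_0$. The resulting system is the average of \eqref{Z} over $j$, so \eqref{super} follows by uniqueness.

The input of \eqref{Z} is $\mathcal F^j$-adapted. For $u_j=u_j^*(\cdot;u_0)$ it equals $Bv_j^*dt+d\beta_j$, which is centered and does not involve $u_0$.
\end{proof}

The strategies are admissible by Lemma \ref{lem:sep}. We turn to the two inequalities.

\begin{proof}[Proof of Theorem \ref{thm:main}, part (i)]
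Let follower $i$ use $u_i^*+w$ with $w\in\cV_i$. The process $\frac1N\sum_{j\neq i}Z_j^*$ is centered and independent of $\mathcal F_T^0\vee\mathcal F_T^i$. By \eqref{super} and \eqref{orth},
\begin{equation}\label{Ji}
\cJ_i(u_i^*+w,u_{-i}^*,u_0)=\sC\Big(\bar X_i+\frac1NZ_i;\,u_i^*+w\Big)+\sq\Big(\frac1N\sum_{j\neq i}Z_j^*;\,0\Big),
\end{equation}
and the last term does not depend on $w$.

In the first term, replace $1/N$ by a parameter $\theta\in[0,1]$. Since the state equations are linear,
$$
(\bar X_i+\theta Z_i;\,u_i^*+w)=U_\theta+\mathcal T_\theta w,
$$
where $U_\theta$ is the value at $w=0$, the operator $\mathcal T_\theta$ is linear, and both are affine in $\theta$. These equations have bounded coefficients and do not contain $N$. Hence $\|U_\theta\|\leq K\rho$ and $\|\mathcal T_\theta w\|\leq K\|w\|$ on $[0,1]$, where $\rho:=1+\|u_0\|$. With $\sq(\cdot,\cdot)$ the symmetric bilinear form of $\sq$, the polynomial
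$$
g(\theta):=\sC(U_\theta+\mathcal T_\theta w)-\sC(U_\theta)=\ell(\mathcal T_\theta w)+2\sq(U_\theta,\mathcal T_\theta w)+\sq(\mathcal T_\theta w)
$$
therefore satisfies $|g'(\theta)|\leq K_1(\rho\|w\|+\|w\|^2)$ on $[0,1]$, with $K_1$ depending only on the data.

By \eqref{Ji}, the deviation changes the follower's cost by $g(1/N)$. By Theorem \ref{thm:follower}, $g(0)\geq c\|w\|^2$. So, for $N\geq N_0:=2K_1/c$,
\[
g(1/N)\geq\frac c2\|w\|^2-\frac{K_1\rho}{N}\|w\|\geq-\frac{K_1^2\rho^2}{2cN^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part (ii)]
Let $u_0\in\cV_0$. The process $\frac1N\sum_jZ_j^*$ is centered and independent of $(0,m,\bar x_0;u_0)$. Since $\sC_0$ ignores its first argument, \eqref{super} and \eqref{orth} give
$$
\cJ_0(u_0,u^*(\cdot;u_0))=J_0(u_0)+\sq_0\Big(\frac1N\sum_{j=1}^NZ_j^*;\,0\Big).
$$
The last term does not depend on $u_0$, and $u_0^*$ minimizes $J_0$ by Theorem \ref{thm:leader}.
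\end{proof}

\section{Application to a production planning problem}

A small model shows that part (i) of Theorem \ref{thm:main} is sharp. A headquarters and $N$ plants have cumulative outputs $x_j(t)=\int_0^tu_j\,ds$, $t\in[0,1]$. Each plant aims to exceed the average output by $1+x_0(1)$, and the costs are
$$
\cJ_0=\frac12\int_0^1u_0^2dt,\qquad\cJ_i=\frac12\int_0^1u_i^2dt+\frac12\big(x_i(1)-x^{(N)}(1)-x_0(1)-1\big)^2 .
$$
This is the scalar case with $T=B=B_0=R=R_0=G=\Gamma_4=\Gamma_5=\eta_4=f=f_0=1$ and all other data zero. Here $P=(-1,0)$, $\Sigma_2=\operatorname{diag}(0,0,1-t)$ and $u_0^*=0$.

For a constant control $u_0=a$, \eqref{mean} and \eqref{ui} give $u_i^*=1+a$. Adding a constant $w$ to $u_i^*$ changes $\cJ_i$ by
$$
\frac{(1+a)w}{N}+\frac{1+(1-1/N)^2}{2}\,w^2\leq\frac{(1+a)w}{N}+w^2 .
$$
With $w=-(1+a)/(2N)$, the plant gains at least $(1+a)^2/(4N^2)$. The case $a=0$ shows that the order $N^{-2}$ is attained at $u_0^*$. Letting $a\to\infty$ shows that the quadratic dependence on $u_0$ is necessary.

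\begin{myremark}
The threshold $N_0$ is also necessary. Take the scalar case with $T=2$, $A=B=Q=R=S=R_0=f=f_0=1$, $\Gamma_2=\frac12$, and all other data zero. The hypotheses hold with $P_3=0$, $P_2=-\frac1{\sqrt2}\tan\frac{2-t}{\sqrt2}$ and $\Sigma_2=0$. For $N=1$ we have $\cJ_1=\frac12\int_0^2(\dot x_1^2-\frac34x_1^2)dt$. Along $x_1=a\sin(\pi t/4)$ this equals $\frac{a^2}{2}(\frac{\pi^2}{16}-\frac34)$, which is unbounded below.
\end{myremark}

\section{Conclusion}

Under Assumption \ref{A1} and solvability of \eqref{P} and \eqref{Sigma}, we have derived the equilibrium theorem of \cite{SZS} from the identity \eqref{super} and the orthogonality relation \eqref{orth}. The random fluctuation of the other followers adds only a constant to an agent's cost, so it never has to be estimated. What remains is a follower's own influence, of order $1/N$, and strong convexity turns this into a gain of order at most $1/N^2$. Like \cite[Theorem 4.1]{SZS}, the result concerns decentralized controls. Deviations based on the coupled observations \eqref{obs} or on centralized information are not covered, so our rate should not be compared with that of \cite{HY}.

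\section*{Appendix}

\subsection*{A.1\quad Proof of Theorem \ref{thm:follower}}

\begin{proof}
Adding $w\in\cV_i$ to the control adds $\delta$ to $\bar x_i$, where $\dot\delta=A\delta+\bar A\E\delta+Bw$ and $\delta(0)=0$. The increment of $J_i$ is a term linear in $w$ plus $\sq(\delta,0,0;w)$. Put $w':=w+R^{-1}S(\delta-\bar\Gamma_2\E\delta)$. Then
$$
\dot\delta=(A-BR^{-1}S)\delta+(\bar A+BR^{-1}S\bar\Gamma_2)\E\delta+Bw' .
$$
Gronwall's inequality gives $\|\delta\|\leq K\|w'\|$, and so $\|w\|\leq K\|w'\|$. By \eqref{square} and $G\geq0$,
$$
\sq(\delta,0,0;w)\geq\frac12\E\int_0^T|w'|_R^2dt\geq c\|w\|^2 .
$$

It remains to show that the linear term vanishes. For centered $w$, this follows from \eqref{split} and the minimality of $v_i^*$. So let $w$ be deterministic, and put $r:=Q(D\bfm-\eta_2)+S^\top\mu$. Differentiating $p=P\bfm+\varphi$ with \eqref{P} and \eqref{mean}, and then using \eqref{ui}, we get
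$$
-\dot p=\hat A^\top p+\Lambda^\top Q(D\bfm-\eta_2)-\Lambda^\top S^\top R^{-1}S\Lambda m=(A+\bar A)^\top p+\Lambda^\top r,
$$
and $p(T)=\Lambda_T^\top G(D_T\bfm(T)-\eta_4)$. By the definition of $\sC$, the linear term is
$$
\langle p(T),\delta(T)\rangle+\int_0^T\big(\langle r,\Lambda\delta\rangle+\langle R\mu+S\Lambda m,w\rangle\big)dt .
$$
It is zero, because $\frac{d}{dt}\langle p,\delta\rangle=-\langle r,\Lambda\delta\rangle+\langle B^\top p,w\rangle$ and $B^\top p=-(R\mu+S\Lambda m)$.
\end{proof}

\subsection*{A.2\quad Proof of Theorem \ref{thm:leader}}

\begin{proof}
By \eqref{split} and Lemma \ref{lem:sep}, it suffices to show that $\mu_0^*$ minimizes $\sC_0(0,m,m_0;\mu_0)$. Let $(\bfm,\varphi,\bfy,\gamma)$ be the solution of \eqref{mean} and \eqref{adj} constructed in Section 3.3. Adding a deterministic $\nu$ to $\mu_0^*$ adds $(\delta,\zeta)$ to $(\bfm,\varphi)$, where
$$
-\dot\zeta=A_\varphi\zeta+P\mathbf B\nu,\quad\zeta(T)=0,\qquad\dot\delta=\mathbf A_1\delta-\mathbf M\zeta+\mathbf B\nu,\quad\delta(0)=0 .
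$$
The quadratic term of the cost increment is nonnegative, by $G_0\geq0$ and the leader's version of \eqref{square} with $a=L\delta$. With $r_0:=Q_0(L\bfm-\eta_0)+S_0^\top\mu_0^*$, the linear term is
$$
\langle\bfy(T),\delta(T)\rangle+\int_0^T\big(\langle r_0,L\delta\rangle+\langle R_0\mu_0^*+S_0L\bfm,\nu\rangle\big)dt .
$$
On the other hand, \eqref{adj} gives
\begin{align*}
\frac{d}{dt}\big(\langle\bfy,\delta\rangle+\langle\gamma,\zeta\rangle\big)&=-\langle r_0,L\delta\rangle+\langle\mathbf B^\top(\bfy-P^\top\gamma),\nu\rangle\\
&=-\langle r_0,L\delta\rangle-\langle R_0\mu_0^*+S_0L\bfm,\nu\rangle .
\end{align*}
Since $\delta(0)$, $\gamma(0)$ and $\zeta(T)$ vanish, integration over $[0,T]$ shows that the linear term is zero.
\end{proof}

\subsection*{A.3\quad The leader's strategy in the notation of \cite{SZS}}

This subsection only compares formulas, and no proof above depends on it. Symbols not defined here are those of \cite[Section 3.4]{SZS}. The leader's strategy there can be arranged as
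$$
(\mathcal B_0+\mathcal B_1\Sigma_1)(\check{\mathbb X}_0-\E\mathbb X_0)+\big[(\mathcal B_0+\bar{\mathcal B}_0)\E\mathbb X_0+\mathcal B_1(\Sigma_2\E\mathbb X_0+\psi)\big],
$$
with $\mathcal B_1=(-R_0^{-1}B_0^\top,0,0)$. We make four corrections, each forced by an earlier equation of \cite{SZS}.
\begin{itemize}
\item[(a)] The open-loop formula for $u_0^*$ requires $\mathcal B_0=(-R_0^{-1}S_0,0,0)$ and $\bar{\mathcal B}_0=R_0^{-1}(S_0\bar\Gamma_0,\,S_0\Gamma_0,\,B_0^\top P_3^\top)$.
\item[(b)] The terminal condition for $\check\Phi$ requires $\Sigma_2(T)=\mathbb G_0+\mathbb G_1$, which is our $\mathbb G$, in place of $\mathbb G_1$.
\item[(c)] The equation for $y$ requires the second blocks of $\bar{\mathbb D}_0$ and $\mathbb G_2$ to be $\Gamma_0^\top Q_0\eta_0$ and $\Gamma_1^\top G_0\eta_1$.
\item[(d)] The equation for $\varphi$ in \cite[Section 3.2]{SZS} requires the last diagonal block of $\bar{\mathbb A}_0$ to be $\hat A-BR^{-1}B^\top P_2^\top$, since $P_2$ need not be symmetric.
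\end{itemize}
With these corrections, $(g_1,g_2,g_3)=(\mathbb D_0,\bar{\mathbb D}_0,\mathbb G_2)$ and
\begin{align*}
\cH_{11}&=\mathbb A_0+\bar{\mathbb A}_0+\mathbb B_0(\mathcal B_0+\bar{\mathcal B}_0),&\cH_{12}&=\mathbb C_0+\mathbb B_0\mathcal B_1,\\
\cH_{21}&=\mathbb Q_0+\bar{\mathbb Q}_0+(\bar{\mathbb B}_0+\mathbb S_0)(\mathcal B_0+\bar{\mathcal B}_0),&\cH_{22}&=(\mathbb A_0+\bar{\mathbb A}_0)^\top+(\bar{\mathbb B}_0+\mathbb S_0)\mathcal B_1 .
\end{align*}
Hence $\Sigma_2$ and $\psi$ agree with ours, $\E\mathbb X_0=\mathbb X$, and the square bracket above is $\mu_0^*$. The equation for $\Sigma_1$ has nonzero coefficients only in its first diagonal block, where it is the leader's version of \eqref{P1}. It is therefore always solvable, with $\Sigma_1=\operatorname{diag}(P_0,0,0)$. Then $\check{\mathbb X}_0-\E\mathbb X_0=(\hat\chi_0,0,0)$, and the first term is $-\Theta_0\hat\chi_0=v_0^*$. So the strategy is \eqref{u0}.

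The printed coefficients cannot be kept as they stand. In the scalar case with $T=B_0=R_0=G_0=\xi_0=R=f=f_0=1$ and all other data zero, they give the leader the control $0$ and the cost $1/2$ for every $N$. The constant control $-1/2$ costs $1/4$.

\begin{thebibliography}{99}

\bibitem{BFH} A. Bensoussan, X. Feng, J. Huang, Linear-quadratic-Gaussian mean-field-game with partial observation and common noise. {\it Math. Control Relat. Fields}, 11, 23--46, 2021.

\bibitem{BSYY} A. Bensoussan, K.C.J. Sung, S.C.P. Yam, S.P. Yung, Linear-quadratic mean field games. arXiv:1404.5741, 2014.

\bibitem{CSW} W. Cong, J. Shi, B. Wang, Linear-quadratic Stackelberg mean field games and teams with arbitrary population sizes. arXiv:2412.16203, 2024.

\bibitem{FMP} N. Fontana, M. Martini, H. Pham, Linear-quadratic mean field games with Volterra dynamics. arXiv:2610.37622, 2026.

\bibitem{HMC} M. Huang, R.P. Malham\'e, P.E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. {\it Commun. Inf. Syst.}, 6, 221--252, 2006.

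\bibitem{HY} M. Huang, X. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168, 2021.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games. {\it Jpn. J. Math.}, 2, 229--260, 2007.

\bibitem{LLW} M. Li, N. Li, Z. Wu, Linear-quadratic mean-field game for stochastic systems with partial observation. arXiv:2408.09652, 2024.

\bibitem{LS} R.S. Liptser, A.N. Shiryayev, {\it Statistics of Random Processes I}. Springer, New York, 1977.

\bibitem{MB} J. Moon, T. Ba\c{s}ar, Linear quadratic mean field Stackelberg differential games. {\it Automatica}, 97, 200--213, 2018.

\bibitem{MY} L. Mou, J. Yong, Two-person zero-sum linear quadratic stochastic differential games by a Hilbert space method. {\it J. Ind. Manag. Optim.}, 2, 95--117, 2006.

\bibitem{NCMH} M. Nourian, P.E. Caines, R.P. Malham\'e, M. Huang, Mean field LQG control in leader-follower stochastic multi-agent systems: likelihood ratio based adaptation. {\it IEEE Trans. Automat. Control}, 57, 2801--2816, 2012.

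\bibitem{SZS} Y. Si, Y. Zheng, J. Shi, Linear-quadratic partially observed mean field Stackelberg stochastic differential game with applications. arXiv:2503.15803, 2025. (We refer to the version with this title, whose costs include the cross terms $S,S_0$.)

\bibitem{SX} J. Sun, J. Xiong, Stochastic linear-quadratic optimal control with partial observation. arXiv:2202.13632, 2022.

\bibitem{WZFL} B.-C. Wang, H. Zhang, M. Fu, Y. Liang, Decentralized strategies for finite population linear-quadratic-Gaussian games and teams. arXiv:2206.05754, 2022.

\bibitem{WWX} G. Wang, Z. Wu, J. Xiong, A linear-quadratic optimal control problem of forward-backward stochastic differential equations with partial information. {\it IEEE Trans. Automat. Control}, 60, 2904--2916, 2015.

\bibitem{Wonham} W.M. Wonham, On the separation theorem of stochastic control. {\it SIAM J. Control}, 6, 312--326, 1968.

\bibitem{Yong02} J. Yong, A leader-follower stochastic linear quadratic differential game. {\it SIAM J. Control Optim.}, 41, 1015--1041, 2002.

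\bibitem{Yong13} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations. {\it SIAM J. Control Optim.}, 51, 2809--2838, 2013.

\bibitem{YZ} J. Yong, X.Y. Zhou, {\it Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, New York, 1999.

\bibitem{ZZY} X. Zhang, X. Zhang, W. Yao, Linear-quadratic-Gaussian major-minor mean field games without perfect recall. arXiv:2612.23827, 2026.

\end{thebibliography}

\end{document}
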